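# A short proof of the visiting bound for simulated annealing over regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Nevo and Ritov (2015) bounds from below the probability that their simulated annealing search visits a given regression model within a few iterations. We give a short proof, based on one chi-square estimate and the minimum form of the Metropolis–Hastings kernel. The theorem needs a sign correction: as printed it is false, and we give an explicit counterexample. With the sign that the original argument requires, and even under a weaker assumption, we obtain the original bound with the original constant. With the printed sign, the same proof gives the bound with $c_\gamma^6$ in place of $c_\gamma^2$, and this exponent is the best possible.

## 1 Introduction

When predictors outnumber observations, several small regression models may fit the data about equally well. Nevo and Ritov (2015) proposed to report all of them, as a *minimal class of models*, and to collect them along the path of a simulated annealing algorithm. Their main result, Theorem 3.1 of the arXiv version, is a lower bound on the probability that this path passes through a model of interest.

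The original proof compares two neighboring models through their union. This requires an orthogonalization lemma on adding a predictor to a model, and the control of two remainder terms. It then bounds the proposal probability and the Hastings ratio separately.

The proof given here uses no union model, no orthogonalization and no bound on the Hastings ratio. We compare each fit directly with its noiseless version. We also multiply the proposal and acceptance probabilities *before* estimating them, so that the ratio cancels.

We do not prove the statement exactly as printed, because it is false. One assumption has the wrong sign for the stated conclusion, and in one degenerate case the inequality cannot be strict. We prove a single theorem that contains both the sign-corrected statement and the optimal version under the printed assumption.

Section 2 describes the algorithm and earlier work. Section 3 states the results, Section 4 works out the counterexample, and Section 5 is a brief discussion. The proofs are in the appendix; the whole proof of the main theorem is Section A.1.

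## 2 Description of the problem

Let $Y=\mu+\epsilon$ with $\mu=X\beta^0$, where $X$ is a fixed $n\times p$ matrix with centered and scaled columns. The true model $S_0$ is the support of $\beta^0$, and $s=|S_0|$. Throughout, a *model* is a subset of $\{1,\dots,p\}$ of size $s$. Write $\mathcal P_S$ for the orthogonal projection onto the span of the columns in $S$, and put

$$
f(S)=-\frac1n\|Y-\mathcal P_SY\|^2=\frac{\|\mathcal P_SY\|^2-\|Y\|^2}{n},\qquad g(S)=\frac1n\|\mathcal P_S\mu\|^2 .
$$

Each predictor has a score $\gamma_j\in[0,1]$. Let $A_\gamma=\{j:\gamma_j>0\}$ and $h=|A_\gamma|>s$, and suppose that $\gamma_j\ge c>0$ on $A_\gamma$. Set $D=s(h-s)$. Nevo and Ritov write $s_0,h_\gamma,c_\gamma$ for our $s,h,c$.

From a model $S\subseteq A_\gamma$, the algorithm proposes to swap $j\in S$ for $\ell\in A_\gamma\setminus S$. The resulting model $S'$ is proposed with probability

$$
p(S\to S')=\frac{1/\gamma_j}{\sum_{u\in S}1/\gamma_u}\cdot\frac{\gamma_\ell}{\sum_{u\notin S}\gamma_u}. \tag{1}
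$$

At temperature $t$, the proposal is accepted with probability

$$
\min\Bigl\{1,\;e^{(f(S')-f(S))/t}\,\frac{p(S'\to S)}{p(S\to S')}\Bigr\},
$$

and otherwise the algorithm stays at $S$. The probability of moving from $S$ to $S'$ is therefore

$$
K(S,S')=\min\bigl\{p(S\to S'),\;e^{(f(S')-f(S))/t}\,p(S'\to S)\bigr\}. \tag{2}
$$

Fix a target model $\bar S\subseteq A_\gamma$, and let $d(S)=s-|S\cap\bar S|$ be the distance from $S$ to it. Call a swap *forward* if it replaces a predictor outside $\bar S$ by one in $\bar S$. Let $P_t^m(\bar S\mid S)$ be the probability, given the data, that the algorithm started at $S$ and run at temperature $t$ visits $\bar S$ within $m$ iterations. The starting model counts as visited.

### 2.1 Relation to other work

The only earlier proof we know of is that of Nevo and Ritov (2015). From it we keep the plan of following forward swaps, the bound $c^2/D$ on a proposal probability, and the use of a union bound for the noise. Everything we need is proved below. Our comments concern the arXiv text; we have not compared it with the wording of the journal version.

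Identity (2) is a standard way of writing the kernel of Hastings (1970), and the chi-square estimate is also standard. Multiplying one-step lower bounds along a path is classical in the analysis of simulated annealing; see Mitra, Romeo and Sangiovanni-Vincentelli (1986).

Paths leading to a target model also underlie the mixing-time bounds of Yang, Wainwright and Jordan (2016), and those of Roy, Wang and Tewari (2023) for a chain with uniform swaps. These results concern other chains and assume eigenvalue conditions on $X$, which are not needed here.

## 3 The visiting bound

### 3.1 Assumptions and main result

The constants $\sigma$, $t$ and $c$ do not depend on $n$. The standing assumptions are those of Nevo and Ritov:

- **(A1)** $\|\mu\|^2=O(n)$.
- **(A2)** $s=O(1)$.
- **(A3)** $p=n^a$ for some $a>1$.
- **(A4)** $\epsilon\sim N_n(0,\sigma^2I)$.

In our notation, their remaining assumption is:

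- **(B1)** For large $n$, every forward swap $S\to S'$ has $g(S')-g(S)>4t\log c$.

Their conclusion is that, for large $n$, all models $S\subseteq A_\gamma$ and all $m\ge d(S)$,

$$
P_t^m(\bar S\mid S)>\left[\frac{c^2}{s(h-s)}\right]^{s}. \tag{3}
$$

Their argument bounds each of $e^{(f(S')-f(S))/t}$ and the Hastings ratio below by $c^4$, and then treats a forward swap as certain to be accepted. The product of these bounds, however, is $c^8$. To obtain $1$, the first bound must be $c^{-4}$, which corresponds to the opposite sign:

- **(B1′)** For large $n$, every forward swap $S\to S'$ has $g(S')-g(S)>-4t\log c$.

The following theorem covers both assumptions.

**Theorem 3.1.** *Assume (A1)–(A4) and $(s,c)\ne(1,1)$. Let $0<\rho\le1$, and suppose that for large $n$ every forward swap satisfies*

$$
g(S')-g(S)\ge t\log\rho. \tag{4}
$$

*Then, with probability tending to one, simultaneously for all models $S\subseteq A_\gamma$ and all $m\ge d(S)$,*

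$$
P_t^m(\bar S\mid S)>\left[\frac{\rho\,c^2}{s(h-s)}\right]^{s}. \tag{5}
$$

*The scores may depend on the data. If they do not, then (5) also holds for all large $n$ with its left side averaged over $\epsilon$.*

The theorem thus applies whether the visiting probability is read conditionally on the data or unconditionally. It requires no margin in (4).

The exclusion of $s=c=1$ is necessary. In that case a single iteration proposes $\bar S\ne S$ with probability exactly $1/(h-1)$, so (3) fails for $m=1$. The proof still gives (5) there up to a factor $1-o(1)$.

**Corollary 3.2.** *Assume (A1)–(A4) and $(s,c)\ne(1,1)$. The following hold in the sense of Theorem 3.1.*

*(a) The bound (3) holds under (B1′). More generally, it holds whenever no forward swap decreases $g$.*

*(b) Under (B1), the bound (3) holds with $c^6$ in place of $c^2$.*

These are the cases $\rho=1$ and $\rho=c^4$. For comparison, under (B1) the separate estimates of the original proof lead to $c^{10}$.

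### 3.2 Sharpness

Neither part of the corollary can be improved by a power of $c$.

**Proposition 3.3.** *Let $\theta>0$ and $\alpha<2+\theta$. There exist $s\ge2$, $c\in(0,1)$, $t>0$, regression problems satisfying (A1)–(A4) with $\bar S=S_0$, and nonrandom scores with smallest positive value $c$, with the following properties. Every forward swap changes $g$ by more than $\theta t\log c$. Yet for some model $S\subseteq A_\gamma$, with probability tending to one,*

$$
P_t^s(\bar S\mid S)<\left[\frac{c^\alpha}{s(h-s)}\right]^s .
$$

Taking $\theta=4$ shows that, under (B1), no exponent smaller than $6$ is valid for all $s$. Taking $\alpha=2$ shows that (3) cannot be saved by replacing the $4$ in (B1) with any other positive number.

## 4 A numerical example

The following counterexample to the printed theorem can be checked by hand. Let $e_1,e_2,u$ be centered orthonormal vectors in $\mathbb R^n$. Put $v=e_1+e_2$ and $\mu=\sqrt n\,v$. Up to scaling, the first four columns of $X$ are

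$$
e_1,\qquad e_2,\qquad v/3+u,\qquad v/3-u,
$$

and all other columns are orthogonal to these. Take $\bar S=S_0=\{3,4\}$, with $p$ and $\epsilon$ as in (A3) and (A4). For $i\in\{1,2\}$, $j\in\{3,4\}$ and $k,k'>4$, the values of $g$ are:

| Model | $\{1,2\}$ | $\{i,j\}$ | $\{3,4\}$ | $\{i,k\}$ | $\{j,k\}$ | $\{k,k'\}$ |
|---|---|---|---|---|---|---|
| $g$ | $2$ | $11/10$ | $2$ | $1$ | $4/11$ | $0$ |

Let $c=1/100$ and $\gamma=(c,c,1,1,0,\dots,0)$, and define $t$ by $4t\log c=-1$. No forward swap lowers $g$ by more than $9/10$, so (B1) holds.

To get from $S=\{1,2\}$ to $\bar S$ in two iterations, the algorithm must first move to one of the four models $\{i,j\}$. Each such move lowers $g$ by $9/10$. By (6) below, with probability tending to one each lowers $f$ by at least $7/8$, so the exponential factor in (2) is at most $c^{7/2}$. By (1), the reverse proposal has probability $(c/(1+c))^2<c^2$. Hence

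$$
P_t^2(\bar S\mid S)\le4c^{11/2}=4\cdot10^{-11},
$$

whereas (3) asserts a value above $(c^2/4)^2=6.25\cdot10^{-10}$.

The gap does not depend on $n$, so it survives averaging over the noise. It also survives if merely proposing $\bar S$ counts as a visit, since only the first move was estimated.

## 5 Discussion

The visiting bound depends on the regression model only through the fact that differences of $f$ are uniformly close to differences of $g$. Normality and (A3) serve only to cover all starting models at once. For one fixed starting model $S$, the proof involves at most $4^s$ models $T\subseteq S\cup\bar S$. Markov's inequality with $E\|\mathcal P_T\epsilon\|^2\le s\sigma^2$ is then enough, for any $p$ and any centered noise with covariance $\sigma^2I$.

The sign correction leaves the qualitative message of Nevo and Ritov intact. Under their printed assumption, the search visits $\bar S$ within $s$ iterations with probability at least a constant multiple of $D^{-s}$. Only the dependence of that constant on the smallest score changes.

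# Appendix

## A Proofs

### A.1 Proof of Theorem 3.1

*The noise.* Let $E_n$ be the event that $\|\mathcal P_S\epsilon\|^2\le\sqrt n$ for every model $S$. This event does not involve $\gamma$. Each $\|\mathcal P_S\epsilon\|^2/\sigma^2$ is chi-square with at most $s$ degrees of freedom, and $Ee^{\chi^2_s/4}=2^{s/2}$. By Markov's inequality, a union bound, (A2) and (A3),

$$
P(E_n^c)\le p^s\,2^{s/2}e^{-\sqrt n/(4\sigma^2)}\to0 .
$$

On $E_n$, Cauchy–Schwarz and (A1) give

$$
\|\mathcal P_SY\|^2-\|\mathcal P_S\mu\|^2=2\mu^T\mathcal P_S\epsilon+\|\mathcal P_S\epsilon\|^2=O(n^{3/4})
$$

uniformly in $S$. So there is a nonrandom sequence $r_n\to0$ such that, on $E_n$, for all models $S$ and $S'$,

$$
\bigl|\,[f(S')-f(S)]-[g(S')-g(S)]\,\bigr|\le r_n. \tag{6}
$$

*One swap.* The positive scores lie in $[c,1]$, so the two factors in (1) are at least $c/s$ and $c/(h-s)$. Thus both proposal probabilities in (2) are at least $c^2/D$. Put $w=\rho c^2/D$. By (2), (4) and (6), on $E_n$ every forward swap within $A_\gamma$ has

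$$
K(S,S')\ge e^{-r_n/t}\,w .
$$

*The path.* A model at distance $k$ from $\bar S$ has $k^2$ forward swaps, and each leads to distance $k-1$. Hence on $E_n$, for $m\ge d=d(S)$,

$$
P_t^m(\bar S\mid S)\ge e^{-sr_n/t}\,(d!)^2\,w^d .
$$

If $s\ge2$, then $(d!)^2w^d\ge2w^s$: either $d=s$ and $(d!)^2\ge4$, or $d<s$ and we use $w\le1/2$. If $s=1$, the first factor in (1) equals $1$, so $w$ may be replaced by $w/c$ above, and $(w/c)^d\ge w/c$.

In both cases $P_t^m(\bar S\mid S)\ge Ce^{-sr_n/t}w^s$ on $E_n$, with a constant $C>1$, namely $2$ or $1/c$. Since $e^{-sr_n/t}\to1$, this proves (5). Averaging over $\epsilon$ costs only a further factor $P(E_n)\to1$. $\square$

### A.2 Proof of Proposition 3.3

*The constants.* Choose $s\ge2$ and $\lambda\in(0,1)$ with $(2+\theta\lambda)(s-1)>\alpha s$. Then choose $c\in(0,1)$ so small that

$$
(s!)^2c^{(2+\theta\lambda)(s-1)}<(c^\alpha/s^2)^s. \tag{7}
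$$

Define $\delta>0$ by $(1-3\delta)/(1+3\delta)=\lambda$, and $t>0$ by $\theta t\log c=-(1+3\delta)$.

*The design.* In $\mathbb R^{2s-1}$, take orthonormal vectors $e_1,\dots,e_s$ and put $v=\sum_ie_i$. In their orthogonal complement, take the vertices $u_1,\dots,u_s$ of a regular simplex centered at the origin. Then $\sum_iu_i=0$, and any $s-1$ of the $u_i$ are linearly independent.

For $n\ge3s$, embed this space isometrically among the centered vectors of $\mathbb R^n$. Up to scaling, let columns $i$ and $s+i$ of $X$ be $e_i$ and $u_i+\eta v$ for $1\le i\le s$, where $\eta>0$ is chosen below. Take the remaining columns centered, orthogonal to these, and in general position.

Put $S=\{1,\dots,s\}$, $\bar S=\{s+1,\dots,2s\}$ and

$$
\mu=\sqrt n\,v=\frac{\sqrt n}{s\eta}\sum_{i=1}^s(u_i+\eta v).
$$

We may therefore take $S_0=\bar S$. Assumptions (A1) and (A2) hold, and we take $p$ and $\epsilon$ as in (A3) and (A4).

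*The condition on forward swaps.* For a model $T$, the value $g(T)=\|\mathcal P_Tv\|^2$ depends only on $\eta$ and on $T\cap(S\cup\bar S)$. If $T\ne\bar S$, the vectors indexed by this intersection are linearly independent at $\eta=0$. Hence $g(T)$ is continuous at $\eta=0$, where it equals $|T\cap S|$. There are finitely many such intersections, so we can fix $\eta>0$, independent of $n$, with

$$
\bigl|\,g(T)-|T\cap S|\,\bigr|\le\delta\qquad\text{for all models }T\ne\bar S. \tag{8}
$$

Also, $g(\bar S)=s$ is the largest possible value of $g$. Every forward swap therefore changes $g$ by at least $-1-2\delta>\theta t\log c$.

*The visiting probability.* Let $\gamma$ equal $c$ on $S$, $1$ on $\bar S$, and $0$ elsewhere, so that $D=s^2$. To reach $\bar S$ from $S$ in $s$ iterations, the algorithm must follow one of the $(s!)^2$ paths of forward swaps. Let $T\to T'$ be one of the first $s-1$ swaps on such a path. By (6) and (8), on $E_n$ and for large $n$,

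$$
f(T')-f(T)\le-1+3\delta=\lambda\theta t\log c .
$$

The reverse proposal removes a predictor of score $1$ while $T'$ still contains one of score $c$. It also inserts a predictor of score $c$ while one of score $1$ is still outside $T'$. Both factors in (1) are thus at most $c$, and (2) gives $K(T,T')\le c^{2+\theta\lambda}$.

Bounding the probability of the last swap by one, we obtain on $E_n$

$$
P_t^s(\bar S\mid S)\le(s!)^2c^{(2+\theta\lambda)(s-1)},
$$

and (7) completes the proof. $\square$
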